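# NON-BAYESIAN LEARNING UNDER OVERREACTION: CONVEXITY, THRESHOLDS AND RATES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper returns to the updating rule of Epstein, Noor and Sandroni [5], henceforth ENS, in order to ask: *When does overreaction prevent an agent from learning?*

The agent in ENS puts weight $\gamma$ on her previous beliefs and weight $1-\gamma$ on their Bayesian update. She underreacts if $\gamma>0$ and overreacts if $\gamma<0$. Their Theorem 2.1 concerns finitely many parameters, one of which is true. If weights are fixed before each signal is seen, underreaction leads to correct forecasts almost surely. For overreaction the theorem guarantees only a positive probability of learning, and an example shows that the agent can settle on a false parameter. A second example obtains the same failure from weights that depend on the current signal.

We show that overreaction leads to lasting error only if the set of likelihoods is not convex. If that set is convex and regularity conditions hold, then forecasts are eventually correct *with probability one, however strong the overreaction*. The truth need not be an atom of the prior, and the model may be infinite-dimensional. This follows from one inequality, which also covers finite and misspecified models: long-run error is bounded by a multiple of the nonconvexity of the model plus the dependence of the weight on the current signal. Both terms are of the right order.

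Two further results complete the picture. Without convexity, we find the exact amount of overreaction that is harmless in all models with a given bound on likelihood ratios. We also find the exact amount, $\gamma=-1/(e-2)$, at which every regular finite model with a false parameter can fail. With convexity, overreaction affects the speed of learning, and the usual rate $t^{-1/2}$ is lost precisely at $\gamma=-1$.

Work since ENS has dealt mostly with underreaction. The closest paper is Bervoets, Faure and Renou [2]. For finite models and vanishing weights on the Bayesian update, they prove convergence to the mixture of likelihoods nearest the truth, and they obtain an approximate version for small constant weights. For overreaction they report a simulation with erratic beliefs and doubt that general statements are available (their Section 4.3). Vanishing weights also define the predictive recursion of statistics (see Tokdar, Martin and Ghosh [13]). Orseau, Lattimore and Legg [12] and Massari [11] give performance guarantees for constant underreaction. Bohren and Hauser [3] and Frick, Iijima and Ishii [7] give stability criteria for degenerate beliefs under misspecified learning. We know of no earlier general result on almost sure learning under persistent overreaction of the ENS form.

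Section 2 states and discusses the results. Proofs are collected in Section 3.

## 2. LEARNING WITH PRIOR-BIAS

Signals $s_1,s_2,\dots$ are i.i.d. with law $\ell^*$ on a standard Borel space $S$. Their joint law is $P^*$, and $\mathcal S_t=\sigma(s_1,\dots,s_t)$. We identify a parameter with the density $f$ of its likelihood with respect to $\ell^*$, so that the truth is the constant function $\mathbf 1$. Norms and inner products are those of $L^2(\ell^*)$. The set $\Theta\subset L^2(\ell^*)$ is the support of the prior $\mu_0$, and $f(s)$ is taken to be jointly measurable.

The forecast at time $t$ is $m_t=\int f\,d\mu_t$. Beliefs obey

$$\mu_t=(1-\gamma_t)BU(\mu_{t-1};s_t)+\gamma_t\mu_{t-1},$$

where $BU$ is the Bayesian update and $\gamma_t\le1$ is $\mathcal S_t$-measurable. With $a_t=1-\gamma_t$, this reads

$$\frac{d\mu_t}{d\mu_{t-1}}(f)=\gamma_t+a_t\frac{f(s_t)}{m_{t-1}(s_t)}.\tag{2.1}$$

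The right side is always assumed nonnegative. Weights are *predictable* if $\gamma_t$ is $\mathcal S_{t-1}$-measurable. Forecasts are *eventually correct* on a path if they converge to $\ell^*$ in total variation.

Call the model *regular* if $\Theta$ is compact and there is $\epsilon\in(0,1)$ such that, for all $f\in\Theta$ and all histories,

$$\epsilon\le f\le\epsilon^{-1},\qquad \epsilon\le a_t\le\epsilon^{-1},\qquad \gamma_t+a_t\frac{f(s_t)}{m_{t-1}(s_t)}\ge\epsilon.\tag{2.2}$$

The lower bound on $a_t$ is the one in part (b) of the ENS theorem. The last inequality is a uniform version of the requirement that beliefs be nonnegative. Bounded likelihood ratios are natural under overreaction: a constant $a>1$ keeps beliefs nonnegative from every prior only if all ratios lie between $(a-1)/a$ and $a/(a-1)$. Regularity permits arbitrarily large $a$ when single signals are weak enough.

### 2.1. Convexity and Long-Run Error

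Let $K$ be the closed convex hull of $\Theta$. In a regular model, $\int\log g\,d\ell^*$ has a unique maximizer $f^\circ$ over $g\in K$. This is the mixture closest to the truth in relative entropy, and $f^\circ=\mathbf 1$ whenever $\mathbf 1\in K$. Following Cassels [4], measure nonconvexity by

$$\rho^2=\sup_{g\in\operatorname{co}\Theta}\ \inf\Big\{\sum_i\lambda_i\|f_i-g\|^2:\ g=\sum_i\lambda_if_i\Big\},$$

where the infimum is over finite convex combinations of points of $\Theta$. Thus $\rho=0$ for convex $\Theta$, while for a grid of coins $\rho$ is proportional to the largest gap. Measure the dependence of weights on the current signal by

$$\sigma_t^2=\operatorname{Var}^*(\gamma_t\mid\mathcal S_{t-1}),\qquad\sigma=\limsup_t\sigma_t.$$

**Theorem 2.1.** *Let the model be regular.*

*(a) There is a constant $C$, depending only on $\epsilon$, such that $P^*$-a.s.*

$$\limsup_t\|m_t-f^\circ\|^2\le\limsup_t\int\|f-f^\circ\|^2d\mu_t\le C(\rho^2+\sigma^2).\tag{2.3}$$

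*(b) If $\Theta$ is convex and contains the truth, and weights are predictable, then forecasts are eventually correct $P^*$-a.s.*

*(c) Neither $\rho^2$ nor $\sigma^2$ in (2.3) can be replaced by a term of smaller order at zero.*

Part (b) turns the positive probability in ENS into probability one. The weights may switch between underreaction and overreaction in any history-dependent way, and nothing is assumed about the prior beyond its support. Part (a) accounts for both ENS counterexamples. In the first, the agent entertains two coins and none in between. In the second, the weight also responds to the current signal. In a regular model containing the truth, there is no third source of lasting error.

The ENS proof for underreaction shows that the log-probability of the truth is a submartingale. Under strong overreaction its drift can be negative, so we follow the best-performing likelihood instead. The cumulative expected growth of beliefs at $f$ is a strongly concave function of $f$, and beliefs concentrate near its maximizer, up to an error of order $\rho$. A predictable bias changes the curvature of each new term in this function. It does not change the direction of that term's gradient at the current forecast. The maximizer therefore continues to climb the expected log-likelihood.

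The concentration step adapts the argument of Berk [1]. Maximizing a sum of surrogate objectives is familiar from optimization (see Mairal [10]). So is a Lyapunov function that adds a squared gradient error to the objective (see Ghadimi, Ruszczyński and Wang [8]).

### 2.2. Thresholds without Convexity

For an arbitrary $\Theta$, the degree of overreaction matters. Define

$$\psi_a(z)=\log\Big(1-a+\frac az\Big)+a(z-1).$$

For $R>1$, let $a(R)$ be the unique positive solution $a$ of $\psi_a(R)=0$. We verify below that

$$1+\frac1R<a(R)<\min\Big\{2,\frac R{R-1}\Big\}.\tag{2.4}$$

**Theorem 2.2.** *Suppose that $\mathbf 1\in\Theta$ and that weights are predictable.*

*(a) Let $f\le R$ for all $f\in\Theta$, and let $\gamma_t\ge1-a(R)$ for all $t$. Forecasts are eventually correct $P^*$-a.s. if either (i) $\mu_0(\{\mathbf 1\})>0$ and $\sum_ta_t=\infty$ a.s., or (ii) the model is regular.*

*(b) Let the model be regular, with $2\le|\Theta|<\infty$ and constant $\gamma\le-1/(e-2)$. Then, with positive probability, forecasts are not eventually correct.*

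*(c) Both thresholds are exact. For every constant $a\in(a(R),R/(R-1))$, there is a regular two-parameter model with $f\le R$ in which forecasts converge to the false likelihood with positive probability. For every constant $\gamma\in(-1/(e-2),0)$, there is a regular two-parameter model in which they are eventually correct a.s.*

In case (i), likelihoods may also put mass on $\ell^*$-null sets, with $f$ denoting the density of the absolutely continuous part. For finite $S$ a bound $R$ then always exists. Since $1-a(R)<0$, part (a) strictly enlarges the ENS range $\gamma_t\ge0$ in every such model. For instance, if no parameter more than doubles the probability of a signal, then $\gamma_t\ge-0.59$ suffices. A condition like $\sum a_t=\infty$ is needed in the ENS statement too, because an agent with $\gamma_t\equiv1$ never revises her beliefs.

Part (b) should be compared with Theorem 2.1. At $\gamma=-2$, every regular finite model with a false parameter fails with positive probability, whereas its convex hull yields learning almost surely whenever (2.2) holds there. Between the two thresholds the outcome depends on the model. We do not classify individual finite models in that range.

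### 2.3. The Speed of Learning

Consider a finite-dimensional convex model

$$\Theta=\{\mathbf 1+\theta\cdot v:\theta\in D\},\tag{2.5}$$

where $D\subset\mathbb R^d$ is compact and convex with $0$ in its interior, and $v:S\to\mathbb R^d$ is bounded with mean zero. Choose coordinates so that the Fisher information $\int vv'\,d\ell^*$ is the identity $I$. Let $b_t$ and $\Sigma_t$ be the mean and covariance of $\theta$ under $\mu_t$. Then $\|m_t-\mathbf 1\|=|b_t|$.

**Theorem 2.3.** *Let the model (2.5) be regular, with constant $\gamma$ and a positive Lipschitz prior density on $D$. Then $t\Sigma_t\to(1-\gamma)^{-2}I$ a.s. Moreover:*

*(a) If $|\gamma|<1$, then $\sqrt t\,b_t\Rightarrow N\big(0,(1-\gamma^2)^{-1}I\big)$.*

*(b) If $\gamma=-1$, then $\sqrt{t/\log t}\;b_t\Rightarrow N(0,\frac14I)$.*

*(c) If $\gamma<-1$, then $t^{1/(1-\gamma)}b_t$ converges a.s. to a finite, a.s. nonzero limit.*

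A moderate bias of either sign thus costs as much as discarding a fraction $\gamma^2$ of the data. Under strong overreaction, beliefs contract faster than their center approaches the truth. The agent learns, although her error becomes an arbitrarily large multiple of her own standard deviation. The same three regimes are known for urn schemes (see Freedman [6]). Here the work lies in showing that (2.1) generates a step size asymptotic to $1/((1-\gamma)t)$.

## 3. PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. Through the proof of Theorem 2.1(a) they depend only on $\epsilon$. Asymptotic statements in $t$ hold $P^*$-a.s., and their implied constants may depend on the path. We use two standard facts.

**(M)** Let $(n_k)$ be martingale differences with $|n_k|\le w_k$, where $w_k$ is $\mathcal S_{k-1}$-measurable and $w_k=O(k^p)$. Let $q>p+\frac12$. Then $\sum_{k\le t}n_k=o(t^q)$ if $q>0$. If $q<0$, the series converges and $\sum_{k>t}n_k=o(t^q)$.

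Indeed, a martingale converges a.s. on the event that its conditional variances are summable [9, Theorem 2.17]. Apply this to $\sum k^{-q}n_k$ and sum by parts.

**(R)** If $V_t\ge0$ and $V_t\le(1-c/t)V_{t-1}+w_t/t$ for large $t$, then $\limsup V_t\le c^{-1}\limsup w_t$.

Indeed, for $w>\limsup w_t$, eventually $V_t-w/c\le(1-c/t)(V_{t-1}-w/c)$, and the product of the factors $1-c/t$ tends to zero.

The proof of Theorem 2.1 uses two lemmas about regular models. Given $s_1,\dots,s_{t-1}$, regard $a_t$ and $\gamma_t$ as functions of $s_t$. For $g\in K$ put

$$u_t(g)=\int\log\Big(\gamma_t+a_t\frac g{m_{t-1}}\Big)d\ell^*,\qquad U_t=\sum_{k\le t}u_k,\qquad F(g)=\int\log g\,d\ell^*.$$

The set $K$ is compact, and (2.2) extends to it $\ell^*$-a.e. Derivatives along segments in $K$ are represented by

$$\nabla u_t(g)=\frac{a_t}{\gamma_tm_{t-1}+a_tg},\qquad\nabla F(g)=\frac1g.$$

**Lemma 3.1.** *Let $\phi$ be $F$ or any $u_t$. Then $\phi$ and $\nabla\phi$ are bounded by $C$ and are $C$-Lipschitz on $K$. For $g,g'\in K$,*

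$$\langle\nabla\phi(g)-\nabla\phi(g'),g'-g\rangle\ge c\|g'-g\|^2,\tag{3.1}$$

$$-C\|g'-g\|^2\le\phi(g')-\phi(g)-\langle\nabla\phi(g),g'-g\rangle\le-c\|g'-g\|^2.\tag{3.2}$$

**Proof.** We have

$$\nabla u_t(g)-\nabla u_t(g')=\frac{a_t^2\,(g'-g)}{(\gamma_tm_{t-1}+a_tg)(\gamma_tm_{t-1}+a_tg')},$$

and each factor in the denominator lies in $[\epsilon^2,2\epsilon^{-2}]$. This gives the bounds and (3.1). Integrating along the segment gives (3.2). For $F$, take $a_t=1$. ■

**Lemma 3.2.** *Both $\max_\Theta U_t$ and $\int U_t\,d\mu_t$ are $o(t)$, $P^*$-a.s.*

**Proof.** Cover $\Theta$ by finitely many relatively open balls of radius $r$ centered in $\Theta$. Each ball $B$ has positive prior mass, and hence positive mass at all dates. Let $g_k\in K$ be the mean of $f$ under $\mu_k(\cdot\mid B)$. By (2.1),

$$\log\frac{\mu_k(B)}{\mu_{k-1}(B)}=\log\Big(\gamma_k+a_k\frac{g_{k-1}(s_k)}{m_{k-1}(s_k)}\Big).$$

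This is bounded, with conditional mean $u_k(g_{k-1})$. Also $\|g_{k-1}-f\|\le2r$ for $f\in B$. Hence (M) and Lemma 3.1 give

$$\sup_{f\in B}|\log\mu_t(B)-U_t(f)|\le Crt+o(t).\tag{3.3}$$

Almost surely this holds for all balls of the chosen covers with $r=1,\frac12,\frac13,\dots$

Since $\mu_t(B)\le1$, it follows that $\limsup t^{-1}\max_\Theta U_t\le0$. Next, given $\delta>0$, choose $r$ with $Cr<\delta/2$. By (3.3), any ball meeting $\{U_t\le-\delta t\}$ has mass at most $\exp(-\delta t/2+o(t))$. Thus $\mu_t\{U_t\le-\delta t\}\to0$. Because $|U_t|\le Ct$, we obtain $\liminf t^{-1}\int U_t\,d\mu_t\ge-\delta$. Finally, $\int U_t\,d\mu_t\le\max_\Theta U_t$. ■

**Proof of Theorem 2.1:** *(a)* The first inequality in (2.3) is Jensen's. For the second, fix a path on which Lemma 3.2 holds. Let $x_t$ maximize $U_t$ on $K$, so that

$$\langle\nabla U_t(x_t),g-x_t\rangle\le0\quad\text{for all }g\in K.\tag{3.4}$$

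*Claim 1:* $\|m_t-x_t\|^2\le\int\|f-x_t\|^2d\mu_t\le C\rho^2+o(1)$.

Proof: If $g=\sum\lambda_if_i$ is a convex combination of points of $\Theta$, then (3.2) gives

$$\max_\Theta U_t\ge\sum_i\lambda_iU_t(f_i)\ge U_t(g)-Ct\sum_i\lambda_i\|f_i-g\|^2.$$

Such $g$ are dense in $K$, so $U_t(x_t)\le C\rho^2t+o(t)$. By (3.2) and (3.4), $ct\|f-x_t\|^2\le U_t(x_t)-U_t(f)$. Integrate against $\mu_t$ and apply Lemma 3.2.

Now put $\bar a_t=\int a_t\,d\ell^*$, $A_t=\sum_{k\le t}\bar a_k$ and $h_t=\bar a_t/A_t$. Then $h_t\le1$ and $\epsilon^2/t\le h_t\le\epsilon^{-2}/t$. Define

$$\Delta_t=x_t-x_{t-1},\qquad\xi_t=\frac{\nabla u_t(x_{t-1})}{\bar a_t}-\nabla F(x_{t-1}),\qquad r_t=\nabla F(x_t)-\frac{\nabla U_t(x_t)}{A_t}.$$

If $x_{t-1}$ is replaced by $m_{t-1}$ in $\xi_t$, the result is $(a_t-\bar a_t)/(\bar a_tm_{t-1})$, whose norm is at most $C\sigma_t$. Lemma 3.1 and Claim 1 therefore imply

$$\limsup\|\xi_t\|^2\le C(\rho^2+\sigma^2).\tag{3.5}$$

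*Claim 2:* There is $c_1>0$ such that, for large $t$,

$$F(x_t)-F(x_{t-1})\ge c_1t\|\Delta_t\|^2-C\|\xi_t\|^2/t.$$

Proof: Use (3.4) at date $t-1$, then (3.4) at date $t$, and then (3.1):

$$\langle\nabla u_t(x_{t-1}),\Delta_t\rangle\ge\langle\nabla U_t(x_{t-1}),\Delta_t\rangle\ge\langle\nabla U_t(x_{t-1})-\nabla U_t(x_t),\Delta_t\rangle\ge ct\|\Delta_t\|^2.$$

Divide by $\bar a_t$ and apply (3.2) to $F$. This gives

$$F(x_t)-F(x_{t-1})\ge(ct-C)\|\Delta_t\|^2-\|\xi_t\|\|\Delta_t\|.$$

The claim follows from $\|\xi_t\|\|\Delta_t\|\le\frac{ct}2\|\Delta_t\|^2+\frac1{2ct}\|\xi_t\|^2$.

*Claim 3:* There is $C_1>0$ such that, for $t\ge2$,

$$\|r_t\|^2\le(1-\epsilon^2/t)\|r_{t-1}\|^2+C_1t\|\Delta_t\|^2+C\|\xi_t\|^2/t.$$

Proof: The map $\nabla F-\nabla U_t/A_t$ is $C$-Lipschitz. It equals $r_t$ at $x_t$ and $(1-h_t)r_{t-1}-h_t\xi_t$ at $x_{t-1}$. Hence

$$\|r_t\|\le(1-h_t)\|r_{t-1}\|+h_t\big(\|\xi_t\|+C\|\Delta_t\|/h_t\big).$$

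Square both sides, and use convexity of the square and the bounds on $h_t$.

*Claim 4:* $c\|x_t-f^\circ\|^2\le F(f^\circ)-F(x_t)\le C\|r_t\|^2$.

Proof: The first inequality follows from (3.2) and the optimality of $f^\circ$. By (3.2) and (3.4),

$$F(f^\circ)-F(x_t)\le\langle r_t,f^\circ-x_t\rangle-c\|f^\circ-x_t\|^2\le\|r_t\|^2/(4c).$$

To finish, let

$$V_t=F(f^\circ)-F(x_t)+\frac{c_1}{C_1}\|r_t\|^2.$$

When Claims 2 and 3 are combined, the terms in $\Delta_t$ cancel. By Claim 4, $V_{t-1}\le C\|r_{t-1}\|^2$. Thus, for large $t$,

$$V_t\le(1-c/t)V_{t-1}+C\|\xi_t\|^2/t.$$

By (R), (3.5) and Claim 4, $\limsup\|x_t-f^\circ\|^2\le C(\rho^2+\sigma^2)$. Together with Claim 1, this proves (2.3).

*(b)* Here $\rho=\sigma=0$ and $f^\circ=\mathbf 1$. ■

Two examples establish part (c). The first is stated generally enough to serve for Theorem 2.2 as well. It uses a stability criterion of the type in [3], and the device of taking small powers of beliefs from [7].

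**Example 1:** Let $S=\{H,T\}$, $\ell^*(H)=p$ and $\Theta=\{\mathbf 1,f\}$, where

$$f(H)=z\ne1,\qquad f(T)=\frac{1-pz}{1-p}.$$

Let $a>1$ be constant, and suppose both values of $f$ lie in $(\frac{a-1}a,\frac a{a-1})$. The model is then regular. Put $y_t=\mu_t(\{\mathbf 1\})$ and

$$G=\int\log(1-a+a/f)\,d\ell^*=\int\psi_a(f)\,d\ell^*.$$

*Claim 1:* If $G<0$ and $y_0$ is small enough, then $m_t\to f$ with positive probability.

Proof: For small $\lambda>0$, $\int(1-a+a/f)^\lambda d\ell^*<1$. By continuity there are $\bar y,\kappa\in(0,1)$ such that $E^*[y_t^\lambda\mid\mathcal S_{t-1}]\le\kappa y_{t-1}^\lambda$ whenever $y_{t-1}<\bar y$. Let $y_0<\bar y$, and let $\tau$ be the first date with $y_t\ge\bar y$. Optional stopping gives $P^*(\tau<\infty)\le(y_0/\bar y)^\lambda<1$. Also $E^*[y_t^\lambda;\tau>t]\le\kappa^t$, so $y_t\to0$ a.s. on $\{\tau=\infty\}$.

*Claim 2:* If $G>0$, then $y_t\to1$ a.s.

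Proof: As in ENS, $\int m_t^{-1}d\ell^*\ge1$ makes $y_t$ a bounded submartingale, so it converges. Since $|y_t-y_{t-1}|\ge cy_{t-1}(1-y_{t-1})$, the limit is $0$ or $1$. On $\{y_t\to0\}$, (M) gives $t^{-1}\log y_t\to G>0$ a.s. That event is therefore null.

Now take $p=\frac12$, $a=3$ and $z=1+\delta$ with $\delta>0$ small. Then $G=-\frac32\delta^2+O(\delta^3)<0$, and $\epsilon$ can be chosen independently of $\delta$. Here $\sigma=0$, and for small $y_0$ the limiting error is $\|f-\mathbf 1\|=\delta=2\rho$ with positive probability.

**Example 2:** Let the coin be fair, and let $\Theta$ consist of all densities with $\frac34\le f(H)\le\frac54$. Take $a_t=w(s_t)$, where $w(H)=1+\delta$, $w(T)=1-\delta$ and $0<\delta\le\frac14$. The model is regular with $\epsilon=\frac12$, and $\rho=0$, $\sigma=\delta$.

Repeat the proof of part (a) with $F(g)=\int w\log g\,d\ell^*$. This function satisfies Lemma 3.1 and is maximized at $w\in\Theta$. Now $\bar a_t=1$ and $\nabla u_t(m_{t-1})=\nabla F(m_{t-1})$, so $\xi_t\to0$. Hence $m_t\to w$ a.s., and the limiting error is $\|w-\mathbf 1\|=\sigma$. ■

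One more lemma is needed for Theorem 2.2.

**Lemma 3.3.** *In a regular model with predictable weights, $\int\|f-\mathbf 1\|^2d\mu_t\to0$ a.s. on the event that $t^{-1}\sum_{k<t}\|m_k-\mathbf 1\|^2\to0$.*

**Proof.** Write $m=m_{k-1}$. Since $u_k(m)=0$ and $\langle\mathbf 1,f-m\rangle=0$, (3.2) gives

$$u_k(f)\le a_k\langle m^{-1}-\mathbf 1,f-m\rangle-c\|f-m\|^2\le C\|m-\mathbf 1\|^2-\tfrac c4\|f-\mathbf 1\|^2.$$

Sum over $k\le t$, integrate against $\mu_t$, and apply Lemma 3.2. ■

**Proof of Theorem 2.2:** Direct calculation gives $\psi_a(1)=0$ and

$$\psi_a'(z)=\frac{a(z-1)\big(1-(a-1)z\big)}{z\big(a-(a-1)z\big)},\qquad\psi_a''(1)=a(2-a).\tag{3.6}$$

The map $a\mapsto\psi_a(R)$ is strictly concave on $[0,R/(R-1))$. It vanishes at $0$ and tends to $-\infty$ at the other endpoint. By (3.6) it is positive at $a=1+1/R$, and it is negative at $a=2$ if $2$ is in its domain. Thus $a(R)$ is well defined and satisfies (2.4). Write $y_t=\mu_t(\{\mathbf 1\})$.

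*(a)* Put $\bar a=a(R)$.

*Claim:* $\psi_a(z)\ge\frac12a(2-\bar a)(1-z)_+^2$ for $0\le a\le\bar a$ and $0<z\le R$.

Proof: Concavity in $a$ gives $\psi_a\ge(a/\bar a)\psi_{\bar a}$, so we may take $a=\bar a$. On $[1,R]$ the function first rises and then falls, and it vanishes at both ends. It is therefore nonnegative there. For $z\le1$, the denominator in (3.6) equals $1-(1-z)(1-(\bar a-1)z)\le1$. Hence $-\psi_{\bar a}'(z)\ge\bar a(2-\bar a)(1-z)$, and integration proves the claim.

Let $d_t=\int(1-m_t)_+d\ell^*$, the total variation distance between the forecast and the truth. Since $\int m_{t-1}d\ell^*\le1$, also when likelihoods have singular parts, the Claim and Jensen's inequality give

$$\int\log\Big(\gamma_t+\frac{a_t}{m_{t-1}}\Big)d\ell^*\ge\int\psi_{a_t}(m_{t-1})\,d\ell^*\ge c\,a_td_{t-1}^2.\tag{3.7}$$

In case (i), $\log y_t$ is nonpositive and its increments are bounded below by $\log(1-\bar a+\bar a/R)$. Their conditional means are the left side of (3.7). Taking expectations and summing,

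$$c\,E^*\sum_ta_td_{t-1}^2\le-\log y_0<\infty.$$

Since $\mu_t-\mu_{t-1}$ is $a_t$ times a difference of probability measures, $|d_t-d_{t-1}|\le a_t$. Thus $(d_{t-1}^3-d_t^3)_+\le3a_td_{t-1}^2$, which is a.s. summable. A bounded sequence with summable downward moves converges. The limit of $d_t$ is zero because $\sum a_t=\infty$.

In case (ii), (3.7) and Lemma 3.2 give $c\sum_{k<t}d_k^2\le U_t(\mathbf 1)\le o(t)$. Since $\|m_k-\mathbf 1\|^2\le Cd_k$, the Cauchy–Schwarz inequality shows that Lemma 3.3 applies almost surely. ■

*(b)* Suppose that forecasts are eventually correct a.s. Then $y_t\to1$ a.s., by Lemma 3.3 and finiteness of $\Theta$. Passing to the limit in $\gamma m_t+af\ge\epsilon m_t$ gives $\gamma+af\ge\epsilon$ a.e. for each $f\in\Theta$. Also $\gamma+a/m_t\ge\epsilon$ by (2.2). Hence all forecasts take values, a.e., in a fixed compact interval $J\subset(\frac{a-1}a,\frac a{a-1})$.

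By hypothesis $a-1\ge1/(e-2)>1$, so

$$\psi_a\Big(\frac{a-1}a\Big)=\log\Big(2+\frac1{a-1}\Big)-1\le0.\tag{3.8}$$

By (3.6), $\psi_a$ strictly decreases up to $1/(a-1)$, strictly increases from there to $1$, and strictly decreases afterwards. It is therefore negative on $J\setminus\{1\}$. Since $\psi_a''(1)<0$, we have $\psi_a(z)\le-c(z-1)^2$ on $J$.

It follows that $\log(y_t/y_{t-1})$ has conditional mean at most $-c\|m_{t-1}-\mathbf 1\|^2$. Its absolute value is at most $C|m_{t-1}(s_t)-1|$, which is bounded. For a small fixed $\lambda>0$, Taylor's theorem then gives

$$E^*\big[(y_t/y_{t-1})^\lambda\mid\mathcal S_{t-1}\big]\le1-(c\lambda-C\lambda^2)\|m_{t-1}-\mathbf 1\|^2\le1.$$

Thus $E^*y_t^\lambda\le y_0^\lambda<1$ for all $t$, contradicting $y_t\to1$ a.s. ■

*(c)* In Example 1, fix $a$ and $z$ and let $p\to0$. Then $f(T)\to1$ and $G=p\,\psi_a(z)+O(p^2)$.

If $a(R)<a<R/(R-1)$, take $z=R$. Then $G<0$ for small $p$, and Claim 1 of the example applies.

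If $0<a-1<1/(e-2)$, the expression in (3.8) is positive. Take $z$ slightly above $(a-1)/a$. Then $G>0$ for small $p$, and Claim 2 of the example applies. ■

**Proof of Theorem 2.3:** Put $\beta=1/a$, $v_t=v(s_t)$ and

$$\omega_t=\Big|\frac1t\sum_{k\le t}v_kv_k'-I\Big|+\frac1t\sum_{k<t}|b_k|,\qquad\eta_t=|(t+1)\Sigma_t-\beta^2I|+|b_t|.$$

By Theorem 2.1 and the strong law, $b_t\to0$ and $\omega_t\to0$.

*Claim 1:* $\eta_t=O(\omega_t+|b_t|+t^{-1/2})$. In particular, $t\Sigma_t\to\beta^2I$.

Proof: Let $L_t=\log(d\mu_t/d\mu_0)$, viewed as a function on $D$. By (2.1),

$$-\frac1t\nabla^2L_t(\theta)=\frac1t\sum_{k\le t}\frac{a^2v_kv_k'}{\big(1+(\gamma b_{k-1}+a\theta)\cdot v_k\big)^2}=a^2I+O(\omega_t+|\theta|),\tag{3.9}$$

uniformly on $D$. The denominators are bounded above and away from zero, so this matrix is also at least $cI$ on $D$ for large $t$.

Let $\hat\theta_t$ maximize $L_t$. The function $L_t$ is $Ct$-Lipschitz, $\int e^{L_t}d\mu_0=1$, and balls of any fixed radius centered in $D$ have prior mass bounded away from zero. Hence $L_t(\hat\theta_t)\le o(t)$. By concavity and nonnegativity of relative entropy, $L_t(b_t)\ge\int L_t\,d\mu_t\ge0$. Strong concavity now gives $\hat\theta_t-b_t\to0$. Thus $\hat\theta_t\to0$, and eventually $\nabla L_t(\hat\theta_t)=0$.

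Let $\pi$ be the prior density. Under $\mu_t$, the vector $z=\sqrt t(\theta-\hat\theta_t)$ has density proportional to

$$\varphi_t(z)=e^{L_t(\theta)-L_t(\hat\theta_t)}\,\pi(\theta)/\pi(\hat\theta_t).$$

Extend $\varphi_t$ by zero outside its domain, which eventually contains the ball of radius $c\sqrt t$ about $0$. On that domain the exponent is at most $-c|z|^2$. By (3.9) it equals

$$-\tfrac12a^2|z|^2+O\big((\omega_t+|\hat\theta_t|+|z|/\sqrt t)\,|z|^2\big).$$

Therefore, for large $t$ and all $z\in\mathbb R^d$,

$$\big|\varphi_t(z)-e^{-a^2|z|^2/2}\big|\le C\big(\omega_t+|\hat\theta_t|+t^{-1/2}\big)(1+|z|^3)e^{-c|z|^2}.$$

Integrating against $1$, $z$ and $zz'$ gives $b_t=\hat\theta_t+O(t^{-1/2})$ and $t\Sigma_t=\beta^2I+O(\omega_t+|\hat\theta_t|+t^{-1/2})$. This proves the claim.

Taking means in (2.1) yields the exact recursion

$$b_t=b_{t-1}+\frac{a\Sigma_{t-1}v_t}{1+b_{t-1}\cdot v_t}.$$

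Here $a\Sigma_{t-1}=(\beta I+O(\eta_{t-1}))/t$, and $\int v/(1+b\cdot v)\,d\ell^*=-b+O(|b|^2)$. Consequently

$$b_t=\Big(1-\frac\beta t\Big)b_{t-1}+\frac\beta tv_t+\zeta_t+O\Big(\frac{\eta_{t-1}|b_{t-1}|}t\Big),\tag{3.10}$$

where $\zeta_t$ is a martingale difference with $|\zeta_t|\le C\eta_{t-1}/t$.

*Claim 2:* $\eta_t=O(t^{-\kappa})$ for every $0<\kappa<\min\{\beta,\frac12\}$.

Proof: Put $X_t=t^\kappa b_t$ and $n_t=t^\kappa(\beta v_t/t+\zeta_t)$. Since $\eta_t\to0$, (3.10) gives

$$X_t=\Big(1-\frac{\beta-\kappa}t\Big)X_{t-1}+n_t+o(|X_{t-1}|/t).$$

By (M), $\sum n_t$ converges. Hence $\tilde X_t=X_t+\sum_{k>t}n_k$ satisfies $|\tilde X_t|\le(1-c/t)|\tilde X_{t-1}|+o(1/t)$. By (R), $b_t=o(t^{-\kappa})$. Applying (M) to $v_kv_k'-I$ then gives $\omega_t=O(t^{-\kappa})$, and Claim 1 completes the argument.

Put $\alpha=\beta-\frac12$. Fix $\kappa$ as in Claim 2, with $\kappa<|\alpha|$ if $\alpha\ne0$. Define

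$$Y_t=t^\beta b_t,\qquad W_t=\beta\sum_{k=2}^tk^{\beta-1}v_k,\qquad N_t=\sum_{k=2}^tk^\beta\zeta_k.$$

Since $(t/(t-1))^\beta(1-\beta/t)=1+O(t^{-2})$, (3.10) becomes

$$Y_t=Y_1+W_t+N_t+\sum_{k=2}^tO\big(k^{-1-\kappa}|Y_{k-1}|\big).\tag{3.11}$$

The coefficients $k^{-1-\kappa}$ are summable. The discrete Gronwall inequality therefore gives

$$|Y_t|=O\Big(1+\max_{k\le t}|W_k+N_k|\Big).\tag{3.12}$$

*(a)* Here $\alpha>0$. By (M), $W_t=O(t^{\alpha+\kappa/2})$ and $N_t=O(t^{\alpha-\kappa/2})$. Substituting (3.12) into (3.11) gives $Y_t=W_t+o(t^\alpha)$. By the Lindeberg central limit theorem, $t^{-\alpha}W_t$ is asymptotically normal with covariance

$$\frac{\beta^2}{2\beta-1}I=\frac1{1-\gamma^2}I.$$

Finally, $t^{-\alpha}Y_t=\sqrt t\,b_t$.

*(b)* Here $\alpha=0$. By (M), $W_t=O(t^{\kappa/2})$ and $N_t$ converges. The same substitution gives $Y_t=W_t+O(1)$. The covariance of $W_t$ is asymptotic to $\frac14(\log t)I$, and the Lindeberg theorem applies again.

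*(c)* Here $\alpha<0$. By (M), both $W_t$ and $N_t$ converge, with

$$W_\infty-W_t=O(t^{\alpha+\kappa/2}),\qquad N_\infty-N_t=O(t^{\alpha-\kappa/2}).$$

By (3.12), $Y_t$ is bounded. By (3.11), it converges to some $Z$.

It remains to show that $Z\ne0$ a.s. On $\{Z=0\}$, subtract (3.11) from its limit and put $\bar Y_t=\sup_{k\ge t}|Y_k|$. This gives

$$\bar Y_t\le O(t^{\alpha+\kappa/2})+O(t^{-\kappa})\bar Y_t,$$

so $\bar Y_t=O(t^{\alpha+\kappa/2})$. Using the same identity once more,

$$Q_t:=t^{-\alpha}(Y_t+W_\infty-W_t)=O(t^{-\kappa/2})\quad\text{a.s. on }\{Z=0\}.$$

On the other hand, $t^{-\alpha}(W_\infty-W_t)$ is independent of $Y_t$. By the Lindeberg theorem, its first coordinate converges in law to a nondegenerate normal variable, so the corresponding distribution functions converge uniformly. Conditioning on $Y_t$ gives $\limsup_tP^*(|Q_t|\le\delta)\le C\delta$ for every $\delta>0$. By Fatou's lemma, $P^*(Z=0)\le C\delta$. Since $\delta$ is arbitrary, $P^*(Z=0)=0$. ■
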